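# The Complexity of Quantum Topological Data Analysis on Clique-Dense Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms for topological data analysis run in polynomial time on clique-dense graphs, but the classical difficulty of these inputs has remained open. We determine the complexity of the problem that the algorithms solve: counting the low eigenvalues of a Hodge Laplacian, up to an inverse-polynomial fraction of its dimension. We first show that, for every graph on $N$ vertices, the Laplacian in degree $k$ has at most $e^{-k/8}\binom{N}{k+1}$ eigenvalues in $[0,N/2]$. This gives a deterministic quasi-polynomial algorithm and excludes an exponential speedup. We then show that the problem is polynomial-time equivalent to estimating the normalized trace of a circuit on $O(\log^2N)$ qubits. Its classical complexity is therefore $N^{\Theta(\log N)}$ if one-clean-qubit computers take exponential time to simulate. The reduction encodes Hamiltonians in unweighted clique-dense graphs, storing $\Theta(\log N)$ qubits per vertex of a simplex while preserving kernels and spectral gaps. Finally, for exact Betti numbers under a gap promise, we prove hardness for the perfect-completeness version of the same model.

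## 1 Introduction

Topological data analysis (TDA) describes a dataset through the Betti numbers of the clique complex of a similarity graph. Lloyd et al. (2016) proposed to estimate them by applying phase estimation to the Hodge Laplacian, starting from a random clique. The clique is found by searching among all vertex subsets of the right size. The algorithm is therefore efficient on *clique-dense* graphs, where an inverse-polynomial fraction of these subsets are cliques. It has become a prominent candidate for an exponential speedup in quantum machine learning.

The evidence for such a speedup, however, comes from other inputs. Counting low eigenvalues is hard for the one-clean-qubit class DQC1 for general Hamiltonians (Gyurik et al., 2022) and general chain complexes (Cade & Crichigno, 2024). It is also hard for weighted clique complexes when the count is normalized by the dimension of a low-energy subspace (Lowe et al., 2026). Gyurik et al. asked whether their hardness result extends to the Laplacians used in TDA, and Akhalwaya et al. (2024) single out dense clique complexes as an open case.

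**Contributions.** We settle the complexity of the eigenvalue-counting problem in this case. Low eigenvalues become exponentially scarce as the degree grows (Thm. 3.1), so the problem has a quasi-polynomial classical algorithm (Cor. 3.2). It is thus not DQC1-hard unless DQC1 has quasi-polynomial simulations. In the degrees that remain, we encode Hamiltonians on $\Theta(\log^2N)$ qubits without losing clique density (Thm. 3.5). This yields our main result, that the problem is complete for polynomial-time one-clean-qubit computation on $O(\log^2N)$ qubits (Thm. 3.6). In particular, the algorithm of Lloyd et al. has a superpolynomial advantage on this problem exactly when those machines have one. The encoding also applies to exact Betti numbers with a spectral gap (Prop. 3.7).

## 2 Preliminaries

We recall the Hodge Laplacian and define the two problems that we compare.

### 2.1 Clique Complexes and Hodge Theory

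**Definition 2.1 (Clique complex and density).** Let $G$ be an unweighted graph on $N$ vertices. Its clique complex $X$ has the $(k+1)$-cliques as its set $X_k$ of $k$-simplices. The density in degree $k$ is $\rho=|X_k|/\binom N{k+1}$.

**Definition 2.2 (Hodge Laplacian).** Let $\partial_k:\mathbb R^{X_k}\to\mathbb R^{X_{k-1}}$ be the oriented boundary map. For $k\ge1$,
$$L_k=\partial_k^\top\partial_k+\partial_{k+1}\partial_{k+1}^\top .$$
The $k$-th Betti number is $\beta_k=\dim\ker L_k$.

For a symmetric matrix $A$, let $\nu_A(t)$ count its eigenvalues that are at most $t$. We use the min–max principle in two forms. If the Rayleigh quotient is at most $t$ on a subspace of dimension $p$, then $\nu_A(t)\ge p$. If it exceeds $t$ on a subspace of codimension $p$, then $\nu_A(t)\le p$.

### 2.2 Estimation Problems

Both problems have a size parameter $S$, given in unary.

**Definition 2.3 (DenseBetti).** The input is a graph on $N\le S$ vertices, a degree $k\ge1$, and rationals $0\le\delta_0<\delta_1\le N/2$ of bit length at most $S$. We are promised that $\rho\ge1/S$ and $\delta_1-\delta_0\ge1/S$. The task is to output $\chi$ with
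$$\frac{\nu_{L_k}(\delta_0)}{|X_k|}-\frac1S\;\le\;\chi\;\le\;\frac{\nu_{L_k}(\delta_1)}{|X_k|}+\frac1S .$$

This is the low-lying spectral density problem, or normalized quasi-Betti number estimation, on clique-dense graphs. The algorithm of Lloyd et al. solves it in time $\operatorname{poly}(S)$ (Gyurik et al., 2022). When $L_k$ has no eigenvalue in $(0,\delta_1]$, the output estimates $\beta_k/|X_k|$.

**Definition 2.4 (ShortTrace).** The input is a circuit $U$ of at most $S$ Hadamard, $\pi/8$ and CNOT gates on $n\le(\log_2S)^2$ qubits. The task is to estimate $2^{-n}\operatorname{Re}\operatorname{Tr}U$ within $1/S$.

Without the limit on $n$, this is the standard complete problem for DQC1 (Knill & Laflamme, 1998; Shor & Jordan, 2008). With the limit, it captures polynomial-time one-clean-qubit machines on $O(\log^2S)$ qubits. Constant factors in the number of qubits are absorbed by replacing $S$ with a power of $S$.

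## 3 Low Hodge Spectra of Clique-Dense Graphs

We first bound how much low spectrum a graph can have. We then show that what remains can carry a quantum computation.

### 3.1 Scarcity of Low Eigenvalues

A vertex is *blocked* by a simplex if adding it does not give a simplex. Low eigenvalues require simplices that block many vertices, and such simplices are rare among all vertex subsets.

**Theorem 3.1 (Scarcity).** For every graph, every $k\ge1$ and every $\alpha\in(0,1]$,
$$\nu_{L_k}\big((1-\alpha)N\big)\le e^{-\alpha k/4}\binom N{k+1}.$$

The proof is in App. A. Exponential decay is the right order. The complete $(k+1)$-partite graph with parts of size $q\ge2$ has $\beta_k=(q-1)^{k+1}\ge(2e)^{-k-1}\binom N{k+1}$.

**Corollary 3.2 (Classical algorithm).** DenseBetti can be solved deterministically in time $S^{O(\log S)}$. The same holds for estimating $\beta_k/|X_k|$ within $1/S$, with no gap promise.

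Indeed, if $k\ge16\ln S$, then $\nu_{L_k}(N/2)/|X_k|\le S^{-2}/\rho\le1/S$, and we output $0$. Otherwise $L_k$ has dimension $N^{O(\log S)}$. We then compute $\nu_{L_k}(\delta_0)$ exactly from the inertia of $L_k-\delta_0I$.

**Consequences.** A polynomial-time reduction from DQC1 to either problem would give a quasi-polynomial simulation of DQC1. The bound also limits relative-error algorithms whose cost $\mathcal T$ is at least $\big(\binom N{k+1}/\beta_k\big)^{1/2}$, as in Berry et al. (2024). Thm. 3.1 gives $k\le8\ln\mathcal T$, so Gaussian elimination finds $\beta_k$ in time $N^{O(\log\mathcal T)}$.

**Remark 3.3 (Other complexes).** App. A treats any complex whose minimal non-faces have at most $r$ vertices, where $2\le r\le k+1$. The factor $e^{-\alpha k/4}$ becomes $e^{-\alpha(k+2-r)/r^2}$. By Helly's theorem, this covers Čech complexes in $\mathbb R^{r-1}$.

### 3.2 A Density-Preserving Encoding

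By Thm. 3.1, hard instances must have $k=O(\log S)$. An encoding that spends a simplex vertex on each qubit can then hold only $O(\log S)$ qubits, which are classically tractable. We instead use one simplex vertex for each register of a star-shaped system.

**Definition 3.4 (Star system).** A star system has a centre $\mathbb R^D$ and $m$ leaves $\mathbb R^d$, with $d\ge2$. It is given by integer matrices $A_1,\dots,A_m$ with columns indexed by $[D]\times[d]$. Its Hamiltonian is
$$H=\sum_{i=1}^mA_i^\top A_i\qquad\text{on }\mathbb R^D\otimes(\mathbb R^d)^{\otimes m},$$
where $A_i$ acts on the centre and leaf $i$. Its size is the length of this description, with all entries in unary.

**Theorem 3.5 (Dense encoding).** Given a star system, one can compute in polynomial time a graph on $N$ vertices and positive integers $J,K$, with $N,J,K$ polynomially bounded in its size. For $k=m+2$ they satisfy:

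(i) *(Low spectrum).* For all $0\le t\le1/K$,
$$J^m\,\nu_H(t/K)\le\nu_{L_k}(t)\le J^m\,\nu_H(Kt).$$
In particular, $\beta_k=J^m\dim\ker H$.

(ii) *(Density).* The number $|X_k|$ is computable in polynomial time, and
$$(dJ)^m\le|X_k|\le\binom N{k+1}\le N^3\,14^m(dJ)^m .$$

The proof is in App. B. The difficulty is part (ii). If auxiliary vertices outnumber the register vertices by a factor $\lambda$, the density falls by about $\lambda^m$, so only constant $\lambda$ is affordable. We therefore access each register only along the edges of a sparse ladder graph. All arithmetic takes place in one two-dimensional complex, whose size does not grow when the registers are enlarged.

### 3.3 Analysis: Completeness and Exact Betti Numbers

Thm. 3.5 distorts thresholds by a polynomial factor. To tolerate this, we build a star system whose number of *exponentially* small eigenvalues determines a given trace. The proof of the following result is in App. C.

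**Theorem 3.6 (Completeness).** DenseBetti and ShortTrace are equivalent under deterministic polynomial-time reductions. Specifically:

(i) ShortTrace reduces to one instance of DenseBetti.

(ii) DenseBetti reduces to polynomially many non-adaptive instances of ShortTrace.

**Consequences.** DenseBetti has a randomized polynomial-time algorithm if and only if ShortTrace does. Now consider ordinary trace estimation on $n$ qubits, with polynomially many gates and inverse-polynomial precision. Taking $S=\lceil2^{\sqrt n}\rceil$ gives two implications:

- A $\operatorname{poly}(S)$ classical algorithm for DenseBetti would solve it in time $2^{O(\sqrt n)}$.
- An $S^{o(\log S)}$ classical algorithm would solve it in time $2^{o(n)}$.

Cor. 3.2 is therefore optimal, up to the constant in the exponent, unless one-clean-qubit computers have subexponential simulations.

The instances in part (i) have $\delta_0>0$. For exact kernels we use circuits with perfect completeness, as in the class SDQC1 of Lowe et al. (2026).

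**Proposition 3.7 (Exact Betti numbers).** Fix a finite set of rational orthogonal gates. Let $V$ be a circuit of at most $S$ such gates on $n+1\le(\log_2S)^2$ qubits. Its first qubit starts in $|0\rangle$, and it accepts if that qubit ends in $|1\rangle$. Let $\mathcal S\subseteq\mathbb R^{2^n}$ be the subspace accepted with certainty. Suppose that unit vectors orthogonal to $\mathcal S$ are rejected with probability at least $1/S$.

Then one can compute in polynomial time a graph, a degree $k$ and a rational $\gamma$ with
$$\frac{\beta_k}{|X_k|}=\gamma\,\frac{\dim\mathcal S}{2^n}.$$
Moreover, $\gamma$, $\rho$ and all positive eigenvalues of $L_k$ are at least $1/\operatorname{poly}(S)$.

The proof is in App. D.

## 4 Related Works

Deciding whether a clique complex has homology is NP-hard and QMA$_1$-hard, even on clique-dense graphs (Schmidhuber & Lloyd, 2023; Crichigno & Kohler, 2024). This is consistent with Cor. 3.2, since a nonzero Betti number can be a negligible fraction of $|X_k|$. King & Kohler (2024), Hayakawa (2026) and Xin (2026) develop encodings that control spectral gaps or exact kernel dimensions. The closest hardness result is that of Lowe et al. (2026), which uses vertex weights and a different normalization. Thm. 3.5 additionally controls the size of the encoded space relative to $\binom N{k+1}$.

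On the algorithmic side, Apers et al. (2023) give a classical estimator whose cost depends exponentially on the inverse square root of the normalized gap. Berry et al. (2024) identify graphs on which the quantum algorithm superpolynomially outperforms known general-purpose methods. McArdle et al. (2022) reduce its memory to $O(k\log N)$ qubits.

The case $\alpha=1$ of Thm. 3.1 also follows from extremal bounds on Betti numbers of clique complexes (Adamaszek, 2014; Beers & Botnan, 2025). Our bound extends it to positive eigenvalues. Our encoding uses joins to represent tensor products, as Crichigno & Kohler do, and glued surfaces to represent linear equations, as Ding et al. (2022) do.

## 5 Concluding Remarks

We characterized the eigenvalue-counting problem solved by quantum TDA on clique-dense graphs. It has the power of one-clean-qubit computation on $O(\log^2S)$ qubits. The quantum speedup is at most quasi-polynomial, and it reaches that order if one-clean-qubit computers take exponential time to simulate.

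**Limitations and future work.** The classical algorithm covers exact Betti numbers, but full completeness uses a positive threshold. At threshold zero we prove hardness only for circuits with perfect completeness, and we do not know whether these are weaker. The upper bound also does not cover graphs of small density for which an efficient clique sampler is supplied separately.

# Appendix

This appendix contains the proofs. We write $x\lesssim y$ when $x$ is at most $y$ times a fixed polynomial in the instance size.

## A Proof of Theorem 3.1

We prove the statement in Rem. 3.3. Clique complexes are the case $r=2$. Put $s=k+1$, and let $b(\sigma)$ count the vertices $u\notin\sigma$ with $\sigma\cup\{u\}\notin X$. We set $b(\varnothing)=0$.

*Low eigenvalues require blocked vertices.* A $k$-simplex $\sigma$ has $s$ facets and lies in $N-s-b(\sigma)$ simplices of dimension $k+1$. Hence
$$(L_k)_{\sigma\sigma}=N-b(\sigma).$$
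An off-diagonal entry can be nonzero only if $\sigma'=\sigma-v+u$. If $\sigma+u\in X$, the lower and upper contributions cancel. Otherwise the entry is $\pm1$ and $u$ is blocked.

For a blocked vertex $u$, fix a minimal non-face inside $\sigma+u$. It must contain both $u$ and $v$, which leaves at most $r-1$ choices for $v$. Row $\sigma$ therefore has at most $(r-1)b(\sigma)$ nonzero off-diagonal entries. For clique complexes, this also gives $\|L_k\|\le N$.

By Gershgorin's theorem, the principal submatrix on the simplices with $b(\sigma)<\alpha N/r$ has all its eigenvalues above $(1-\alpha)N$. Thus
$$\nu_{L_k}\big((1-\alpha)N\big)\le\#\{\sigma\in X_k:b(\sigma)\ge\alpha N/r\}.\tag{1}$$

*Few simplices block many vertices.* We average over orderings, as in Radhakrishnan (1997). Grow a simplex from $\varnothing$ by repeatedly adding a uniformly random new, unblocked vertex. Stop after $s$ steps, or earlier if no such vertex exists. An ordered $k$-simplex with initial segments $\sigma_0,\dots,\sigma_s$ is produced with probability
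$$\prod_{t=0}^{s-1}\frac1{N-t-b(\sigma_t)}\;\ge\;\prod_{t=0}^{s-1}\frac{e^{b(\sigma_t)/N}}{N-t}.$$
These probabilities sum to at most one. With the expectation taken over orderings of $\sigma$, we obtain
$$\sum_{\sigma\in X_k}\mathbb E\exp\Big(\frac1N\sum_{t<s}b(\sigma_t)\Big)\le\binom Ns .$$

A vertex blocked by $\sigma$ is blocked by some $(r-1)$-subset of $\sigma$. That subset lies in $\sigma_t$ with probability $\binom t{r-1}/\binom s{r-1}$, and these probabilities sum over $t<s$ to $(s-r+1)/r$. Jensen's inequality gives
$$\sum_{\sigma\in X_k}\exp\Big(\frac{(k+2-r)\,b(\sigma)}{rN}\Big)\le\binom Ns .$$
Each simplex counted in (1) contributes at least $e^{\alpha(k+2-r)/r^2}$ to this sum. ∎

## B Proof of Theorem 3.5

### B.1 From the star system to scalar equations

Consider the ladder graph on $[d]\times\{+,-\}$. We write $[h,\pm]$ for the standard basis of $\mathbb R^{2d}$, and identify the $3d-2$ edges with the vectors
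$$u_h=[h,+]-[h,-]\quad(h\le d),\qquad w_h^\pm=[h,\pm]-[h+1,\pm]\quad(h<d).$$
The rungs $u_h$ are orthogonal, and
$$u_h-u_{h+1}-w_h^++w_h^-=0.\tag{2}$$

For an integer $J$ chosen below, let $\mathcal W=(\mathbb R^{2d}\otimes\mathbb R^J)^{\otimes m}$. Let $P_i$ project the $i$-th ladder factor onto the span of the rungs, and put $\mathcal W_0=P_1\cdots P_m\mathcal W$. Identify the $a$-th basis vector of each leaf with $u_a/\sqrt2$. Then $\widehat H=H\otimes I_{J^m}$ is an operator on $\mathbb R^D\otimes\mathcal W_0$.

For $i\in[m]$, $c\in[D]$, $a\in[d]$ and each ladder edge $e$, introduce a variable $g_{ica}(e)\in\mathcal W$ of *type* $(i,e)$. It is required to have the form $e\otimes z$, with $e$ in the $i$-th ladder factor and $z$ arbitrary in the remaining factors. Let $\mathcal U$ be the space of such assignments. Consider the linear expressions
$$g_{ica}(u_h)-g_{ica}(u_{h+1})-g_{ica}(w_h^+)+g_{ica}(w_h^-)\qquad(h<d),\tag{3}$$
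$$\sum_ag_{ica}(u_a)-\sum_ag_{1ca}(u_a)\qquad(i\ge2),\tag{4}$$
$$\sum_{c,a}A_i[r;c,a]\;g_{ica}(u_1)\qquad(r\text{ a row of }A_i).\tag{5}$$
Their scalar coefficients form an integer matrix $B$ of polynomial size that does not depend on $J$. We write $Bg$ for the list of their values.

For $\psi=(\psi_c)_c\in\mathbb R^D\otimes\mathcal W_0$, define $E_1\psi\in\mathcal U$ by
$$g_{ica}(e)=\Gamma^i_{e,a}\psi_c,$$
where $\Gamma^i_{e,a}$ applies the norm-one matrix $\tfrac12e\,u_a^\top$ to the $i$-th ladder factor.

**Lemma B.1.** We have $\|\psi\|\le\|E_1\psi\|\lesssim\|\psi\|$ and $\|BE_1\psi\|^2=\langle\psi,\widehat H\psi\rangle$. Moreover, every $g\in\mathcal U$ satisfies $\operatorname{dist}(g,\operatorname{im}E_1)\lesssim\|Bg\|$.

*Proof.* Let $g=E_1\psi$. For each $i$ and $c$, the vectors $g_{ica}(u_a)$ are orthogonal and sum to $\psi_c$. This gives the lower norm bound and shows that (4) vanishes. The upper bound holds because there are polynomially many variables.

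Expression (3) vanishes by (2). Expression (5) is the unit vector $u_1/\sqrt2$ tensored with the $r$-th component of $A_i\psi$. This proves the energy identity.

Now let $g\in\mathcal U$ be arbitrary, with $\xi=\|Bg\|$. Fix $i,c,a$ and write $g_{ica}(e)=e\otimes z(e)$. Up to sign, the coordinates of (3) at the four corners of the $h$-th square are
$$z(u_h)-z(w_h^\pm),\qquad z(u_{h+1})-z(w_h^\pm).$$
Each has norm at most $\xi$, so any two of the tensors $z(e)$ differ by at most $2d\xi$.

Put $\phi_{ic}=\sum_ag_{ica}(u_a)$. Since $\Gamma^i_{e,a}\phi_{ic}=e\otimes z(u_a)$, we obtain
$$\|g_{ica}(e)-\Gamma^i_{e,a}\phi_{ic}\|\lesssim\xi.$$
We have $P_i\phi_{ic}=\phi_{ic}$, and (4) gives $\|\phi_{ic}-\phi_{1c}\|\le\xi$. Hence $\|(I-P_i)\phi_{1c}\|\le\xi$ for all $i$. The vector $\psi_c=P_1\cdots P_m\phi_{1c}$ is therefore within $(m+1)\xi$ of every $\phi_{ic}$. It follows that $\|g-E_1\psi\|\lesssim\xi$. ∎

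### B.2 Construction of the graph

**The control complex.** We represent $B$ by surfaces, following Ding et al. (2022). Take disjoint oriented 3-cycles, one $C_r$ for each row $r$ of $B$ and one $C_v$ for each variable $v$.

For each $v$, take an oriented triangulated sphere with $h_v=1+\sum_r|B_{rv}|$ triangular holes, and call it $F_v$. We require that no two holes meet or are joined by an edge. This takes $O(h_v)$ triangles: cap a tube of $3h_v$ triangulated prism walls, and remove one triangle from every third wall.

Glue one hole of $F_v$ to $C_v$ and $|B_{rv}|$ holes to each $C_r$, choosing orientations so that
$$\partial F_v=C_v+\sum_rB_{rv}C_r .$$
Each triangle meets at most one hole, so the result is a regular cell complex.

Let $Y$ be its barycentric subdivision. The simplices of $Y$ are the chains of cells, so $Y$ is a two-dimensional clique complex. Subcomplexes become induced subcomplexes. In particular, any union of the cycles $C_v$ becomes an induced union of disjoint hexagons. We let $J$ be the number of vertices of $Y$.

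**Registers and pointers.** Start from the graph of $Y$ and add the following vertices and edges.

- *Registers.* Add $m$ independent sets $\Sigma_1,\dots,\Sigma_m$, each a copy of $[d]\times\{+,-\}\times[J]$. Join them completely to one another and to $Y$.
- *Pointers.* Add a vertex $(i,e,j)$ for each type $(i,e)$ and each $j\in[J]$. Join it to all vertices of $C_v$ for every variable $v$ of type $(i,e)$. Also join it to the two vertices $e\times\{j\}$ of $\Sigma_i$, and to all vertices of the other registers. Pointers are pairwise non-adjacent.

The vertices of $Y$ and the pointers span a two-dimensional clique complex $Y^+$. It consists of $Y$ together with $J$ cones over each hexagon $C_v$. A largest clique of the whole graph consists of a triangle of $Y^+$ and one vertex from each register. Thus $k=m+2$ is the top degree, and $L_k=\partial^\top\partial$ with $\partial=\partial_k$.

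**Density.** Let $q=2dJ$. Each triangle of $Y$ lies in $q^m$ top simplices, and each cone triangle lies in $2q^{m-1}$. This determines $|X_k|$ and gives $|X_k|\ge(dJ)^m$. Also,
$$N=J+2mdJ+m(3d-2)J\le5mdJ,$$
so
$$\binom N{m+3}\le N^3\Big(\frac{eN}m\Big)^m\le N^3\,14^m(dJ)^m .$$
This proves part (ii).

### B.3 Chains with small boundary

Orient each top simplex by listing its triangle first and its register vertices in order. A $k$-chain is then a family $f=(f_t)$ of vectors in $\mathcal W$, indexed by the oriented triangles of $Y^+$. If $t$ contains the pointer $(i,e,j)$, then $f_t$ is supported on $e\times\{j\}$ in its $i$-th register coordinate.

Let $s_i$ denote summation over the $i$-th register coordinate. Sorting faces by the vertex that was deleted gives
$$\|\partial f\|^2=\sum_{\varepsilon\text{ edge of }Y^+}\Big\|\sum_{t\supset\varepsilon}[t:\varepsilon]f_t\Big\|^2+\sum_t\sum_{i=1}^m\|s_if_t\|^2,\tag{6}$$
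where $[t:\varepsilon]=\pm1$ is the incidence sign. We orient the triangles of each $F_v$ as the surface, and orient each cone over $C_v$ to have boundary $-C_v$.

For $g\in\mathcal U$ and a variable $v$ of type $(i,e)$, write $g_v=\sum_jg_{v,j}$ according to the $[J]$-coordinate of register $i$. Define the chain $E_2g$ to equal $g_v$ on $F_v$ and $g_{v,j}$ on the $j$-th cone over $C_v$. Then $\|g\|\le\|E_2g\|\lesssim\|g\|$.

For $f=E_2g$, the first sum in (6) vanishes at all edges except the six edges of each $C_r$. It therefore equals $6\|Bg\|^2$. If $g=E_1\psi$, the second sum vanishes, because every ladder factor then lies in the span of the edge vectors, whose entries sum to zero.

**Lemma B.2.** The map $E=E_2E_1$ satisfies, for a polynomially bounded integer $\kappa\ge1$,
$$\|\psi\|\le\|E\psi\|\le\kappa\|\psi\|,\qquad\|\partial E\psi\|^2=6\langle\psi,\widehat H\psi\rangle,\qquad\operatorname{dist}(f,\operatorname{im}E)\le\kappa\|\partial f\|.$$

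*Proof.* The first two statements follow from Lemma B.1 and the preceding paragraphs. For the third, let $\xi=\|\partial f\|$.

The triangles of $F_v$ are connected through interior edges. Each such edge lies in exactly two triangles of $Y^+$, with opposite incidence signs. By (6), the values of $f$ on $F_v$ therefore agree up to an error $\lesssim\xi$. The same holds on each cone.

Let $v$ have type $(i,e)$, and choose a triangle $t$ in its $j$-th cone. In register $i$, the vector $f_t$ is supported on the two points $e\times\{j\}$, and $\|s_if_t\|\le\xi$. Hence $f_t$ is within $\xi$ of its antisymmetric part with respect to these two points. Call that part $g_{v,j}$. The sums $g_v=\sum_jg_{v,j}$ define an assignment $g\in\mathcal U$.

An edge of $C_v$ lies in one triangle of $F_v$ and in one triangle of each of the $J$ cones. Its term in (6) shows that the values of $f$ on $F_v$ equal $g_v$ up to an error $\lesssim\xi$. Thus $\|f-E_2g\|\lesssim\xi$.

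Since $\|\partial\|\le\sqrt N$ by App. A, we get $\sqrt6\,\|Bg\|\le\|\partial E_2g\|\lesssim\xi$. Lemma B.1 now gives $\psi$ with $\|g-E_1\psi\|\lesssim\xi$, and hence $\|f-E\psi\|\lesssim\xi$. ∎

### B.4 Comparison of eigenvalues

The map $E$ injects the spectral subspace of $\widehat H$ for $[0,t/6]$ into the chains with Rayleigh quotient at most $t$. Hence $\nu_{L_k}(t)\ge J^m\nu_H(t/6)$.

Conversely, let $t\le1/(4\kappa^2)$, and let $f$ lie in the spectral subspace of $L_k$ for $[0,t]$. Let $E\psi$ be the orthogonal projection of $f$ onto $\operatorname{im}E$. Lemma B.2 gives $\|f-E\psi\|\le\kappa\sqrt t\,\|f\|\le\|f\|/2$. Therefore
$$\|\psi\|\ge\frac{\|f\|}{2\kappa},\qquad\|\partial E\psi\|\le2\kappa\sqrt{Nt}\,\|f\|.$$
The linear map $f\mapsto\psi$ is thus injective, and the Rayleigh quotient of $\widehat H$ on its image is at most $3\kappa^4Nt$. Part (i) follows with $K=6\kappa^4N$. ∎

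## C Proof of Theorem 3.6

### C.1 Hardness

We recover the trace by summing eigenvalue counts over thresholds, as in Gyurik et al. (2022). Each count comes from a linear recurrence, which has one exponentially small singular value for each growing mode. This is a simple case of the splitting phenomenon for Toeplitz matrices (Böttcher & Silbermann, 1999), and we prove what we need directly.

Let $\tau=2^{-n}\operatorname{Re}\operatorname{Tr}U$. We may assume that $S$ exceeds any fixed constant.

*Arranging the circuit on a star.* Put $m=\lceil\log_2S\rceil$ and $d=2^m$. Pad the circuit with idle qubits and divide them into $m$ leaves of $m$ qubits each. Add one qubit to hold real and imaginary parts, and one bus qubit. Perform each CNOT by swapping one operand into the bus, applying the gate, and swapping back.

We obtain $p\le3S$ real orthogonal gates on $\mathcal X=\mathbb R^4\otimes(\mathbb R^d)^{\otimes m}$. Each acts on $\mathbb R^4$ and one leaf qubit, and their product has normalized trace $\tau$.

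Round the entries of these $8\times8$ matrices to multiples of $1/Q$, where $Q=300S^2$. Each gate changes by at most $4/Q$ in norm. Call the rounded gates $O_1,\dots,O_p$. Their partial products have norm at most $2$, and $O=O_p\cdots O_1$ is within $1/(10S)$ of the exact product. The symmetric matrix
$$M=3I+\tfrac12(O+O^\top)$$
therefore has spectrum in $(1,5)$. Its mean eigenvalue $\bar\lambda$ satisfies $|\bar\lambda-3-\tau|\le1/(10S)$.

*The star system.* Let $R=10S$ and $\ell=S^2$. For each $j\in\{R+1,\dots,5R\}$, take separate unknowns $x_0,\dots,x_\ell\in\mathcal X$ and $y_{t,h},z_{t,h}\in\mathcal X$, for $t\in[\ell]$ and $h\in[p]$. Writing $y_{t,0}=z_{t,0}=x_{t-1}$, form the residuals
$$x_0,\qquad Q(y_{t,h}-O_hy_{t,h-1}),\qquad Q(z_{t,h}-O_{p+1-h}^\top z_{t,h-1}),$$
$$2j\,x_t-R(6x_{t-1}+y_{t,p}+z_{t,p}).$$
Let the centre consist of the label of the unknown together with the factor $\mathbb R^4$. Each residual has integer coefficients and involves at most one leaf. Those involving no leaf are assigned to the first. The sum of their squared norms is thus the quadratic form of a star Hamiltonian $H$ of size $\operatorname{poly}(S)$.

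When all residuals but the first vanish, we have $x_t=M_jx_{t-1}$, where $M_j=(R/j)M$. We claim that, for some $K_1=\operatorname{poly}(S)$,
$$\nu_H(e^{-S/30})\ge\big(R(\bar\lambda-1)-2\big)\dim\mathcal X,\qquad\nu_H(1/K_1)\le R(\bar\lambda-1)\dim\mathcal X.\tag{7}$$
Since $H$ is a direct sum over $j$, we treat each $j$ separately.

*The lower count.* Take $x_0$ in the span of the eigenvectors of $M$ whose eigenvalues satisfy $R\lambda\ge j+1$. Choose the other unknowns so that their residuals vanish. The energy is $\|x_0\|^2$, while
$$\|x_\ell\|^2\ge\Big(1+\frac1{50S}\Big)^{2S^2}\|x_0\|^2\ge e^{S/30}\|x_0\|^2 .$$
An eigenvalue $\lambda$ qualifies for at least $R(\lambda-1)-2$ values of $j$. Summing over the eigenvalues gives the first inequality in (7).

*The upper count.* Let $\Pi$ be the spectral projector of $M_j$ for $(1,\infty)$. Consider the subspace $\Pi x_\ell=0$, which has codimension $\operatorname{rank}\Pi$. If a vector in it has energy $\xi^2$, then
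$$\|x_0\|\le\xi,\qquad\|x_t-M_jx_{t-1}\|\lesssim\xi .$$
On $\ker\Pi$, the matrix $M_j$ has norm at most one. Iterating forward from $t=0$ gives $\|(I-\Pi)x_t\|\lesssim\xi$. On $\operatorname{im}\Pi$, its inverse has norm at most one. Iterating backward from $t=\ell$ gives $\|\Pi x_t\|\lesssim\xi$. The gate residuals then bound every $y_{t,h}$ and $z_{t,h}$ in the same way.

The Rayleigh quotient on this subspace therefore exceeds $1/K_1$ for a suitable polynomial $K_1$. An eigenvalue $\lambda$ contributes to $\operatorname{rank}\Pi$ only when $j<R\lambda$, hence for at most $R(\lambda-1)$ values of $j$. This proves (7).

*The instance.* Apply Thm. 3.5, and set $\delta_1=1/(KK_1)$ and $\delta_0=\delta_1/2$. For large $S$ we have $\delta_0/K\ge e^{-S/30}$. With $Z=J^m\dim\mathcal X=4(dJ)^m$, we obtain
$$Z\big(R(\bar\lambda-1)-2\big)\le\nu_{L_k}(\delta_0)\le\nu_{L_k}(\delta_1)\le ZR(\bar\lambda-1).$$

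Choose the size parameter $S'=2KK_1N^314^m$, which is polynomial in $S$. By Thm. 3.5(ii), this is a valid instance of DenseBetti, and $|X_k|/S'\le Z$. Every valid output $\chi$ therefore satisfies
$$\Big|\frac{\chi|X_k|}{ZR}-2-\tau\Big|\le\frac3R+\frac1{10S}<\frac1S .$$
This proves part (i). ∎

### C.2 Containment

If $k\ge16\ln S$, we output $0$ as in Cor. 3.2. Assume from now on that $s=k+1=O(\log S)$.

*A compact code.* Storing an ordered list of vertices would waste a factor $s!$, which can be superpolynomial. We use the code of Elias (1974) instead. Let $w=\lceil\log_2(N/s)\rceil$. Split each vertex number in $\{0,\dots,N-1\}$ into $w$ low bits and a high part smaller than $s$.

Encode a sorted $s$-subset by its list of low parts and a $2s$-bit header, which records the increments of the high parts in unary. The code has $n=s(w+2)=O(\log^2S)$ bits, and
$$2^n\le8^s(N/s)^s\le8^s\binom Ns\le\operatorname{poly}(S)\,|X_k|.\tag{8}$$

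*Decomposing the Laplacian.* Let $\bar L$ equal $NI-L_k$ on the codes of cliques and zero on all other strings. By the entries computed in App. A, it is a sum of at most $N^2$ matrices of two kinds:

- For each vertex, the diagonal projector onto the cliques that block it.
- For each non-edge $\{u,v\}$, a signed exchange of the cliques with symmetric difference $\{u,v\}$.

Each summand $F$ is symmetric and has at most one nonzero entry, equal to $\pm1$, in each row. It is therefore the average of the symmetric signed permutation matrices $F\pm(I-F^2)$. Pad the sum with zeros to $R$ terms, where $R\in[N^2,2N^2)$ is a power of two. Then
$$\frac{\bar L}R=\frac1{2R}\sum_{j=1}^{2R}U_j,\qquad U_j^2=I .$$

*Implementing the summands.* We use the reversible simulation of Lange et al. (2000). A function computable in space $O(\log S)$ from read-only input can be XORed into an output register by a polynomial-size reversible circuit. The circuit uses $O(\log S)$ clean ancillas and restores them. This implements the signs of $U_j$.

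Let $\pi$ be the involution underlying $U_j$. The string $\pi(x)$ is obtained from $x$ by moving one word of the list, and XORing masks into that word and the header. These operations have a description $\iota(x)$ of $O(\log S)$ bits. Both $\iota(x)$ and the bits of $\pi(x)$ are computable in space $O(\log S)$.

To apply $\pi$ in place, compute $\iota(x)$ and perform the described operation, controlling on each of the polynomially many descriptions. The register now holds $y=\pi(x)$. Erase the description by computing $\iota(\pi(y))$. Thus $U_j$ needs only $O(\log S)$ clean ancillas, and all gates used have exact implementations in our gate set.

*Chebyshev moments.* Let $|+\rangle$ be the uniform superposition over $j$, and put
$$W=\big(2|+\rangle\langle+|-I\big)\sum_j|j\rangle\langle j|\otimes U_j .$$
Since the $U_j$ are Hermitian unitaries, the qubitization identity (Low & Chuang, 2019) gives $\langle+|W^h|+\rangle=T_h(\bar L/R)$, where $T_h$ is the Chebyshev polynomial.

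For polynomial $h$, we thus have a polynomial-size circuit $V_h$ with $c=O(\log S)$ ancillas and $\langle0^c|V_h|0^c\rangle=T_h(\bar L/R)$. Expanding $|0^c\rangle\langle0^c|$ in products $\mathsf Z^z$ of Pauli operators gives
$$2^{-n}\operatorname{Tr}T_h(\bar L/R)=\sum_{z\in\{0,1\}^c}2^{-n-c}\operatorname{Re}\operatorname{Tr}(\mathsf Z^zV_h).$$
There are polynomially many terms. Each can be estimated to any inverse-polynomial precision by ShortTrace, with a size parameter polynomial in $S$.

*Counting eigenvalues.* Let $\varphi$ equal $0$ up to $N-\delta_1$, equal $1$ from $N-\delta_0$ onward, and be linear in between. Since $\varphi(0)=0$,
$$\nu_{L_k}(\delta_0)\le\operatorname{Tr}\varphi(\bar L)\le\nu_{L_k}(\delta_1).$$
The function $x\mapsto\varphi(Rx)$ has a polynomially bounded Lipschitz constant. A Bernstein polynomial of polynomial degree approximates it on $[-1,1]$ to any inverse-polynomial precision. That polynomial is efficiently computable and takes values in $[0,1]$, so its Chebyshev coefficients have absolute value at most $2$.

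By (8), the moments therefore determine $\operatorname{Tr}\varphi(\bar L)$ within $|X_k|/(4S)$. We estimate $|X_k|$ to the same precision from the trace of the diagonal sign matrix that marks cliques. The ratio of the two estimates is within $1/S$ of $\operatorname{Tr}\varphi(\bar L)/|X_k|$, so it is a valid output. This proves part (ii). ∎

## D Proof of Proposition 3.7

Arrange $V$ on $m=\lceil\log_2S\rceil$ leaves as in App. C.1, using a constant number of bus qubits and no rounding. This gives gates $O_1,\dots,O_p$ on a space $\mathcal X$, with a common constant denominator $Q$. Let $\Pi_0$ and $\Pi_1$ project the first qubit of $V$ onto $|0\rangle$ and $|1\rangle$. Define a star system with unknowns $x_0,\dots,x_p\in\mathcal X$ and residuals
$$\Pi_1x_0,\qquad Q(x_h-O_hx_{h-1}),\qquad\Pi_0x_p .$$
Its kernel consists of the histories that start in $|0\rangle\otimes\mathcal S$, with arbitrary states on the idle and bus qubits. Hence
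$$\dim\ker H=\frac{\dim\mathcal X}2\cdot\frac{\dim\mathcal S}{2^n}.$$

A vector of energy $\xi^2$ is within distance $\lesssim\xi$ of the exact history starting from $\Pi_0x_0$. That history has rejection amplitude $\lesssim\xi$. By the promise, its initial state is within distance $\lesssim\sqrt S\,\xi$ of the states accepted with certainty. The original vector is therefore within distance $\lesssim\xi$ of $\ker H$. So $H$ has no eigenvalue in $(0,1/K_1]$, for some $K_1=\operatorname{poly}(S)$.

Apply Thm. 3.5. Part (i) gives $\beta_k=J^m\dim\ker H$ and excludes eigenvalues of $L_k$ in $(0,1/(KK_1)]$. The stated identity holds with $\gamma=J^m\dim\mathcal X/(2|X_k|)$. By part (ii), both $\gamma$ and $\rho$ are at least $\tfrac12N^{-3}14^{-m}\ge1/\operatorname{poly}(S)$. ∎
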